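# THE HERMITIAN AND SKEW-HERMITIAN SPLITTING PRECONDITIONER FOR SADDLE POINT PROBLEMS IN THE LIMIT OF A VANISHING PARAMETER

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what GMRES with the Hermitian and skew-Hermitian splitting preconditioner becomes, in exact arithmetic, as the parameter $\alpha$ tends to zero. If the leading block of the saddle point matrix is positive definite and the data are nondegenerate, the iterates converge to those of an explicit method. Its residuals are within a fixed factor of those of a Krylov method for the Schur complement, run first at one half and later at three quarters of its speed. For every positive definite leading block, the iteration count stays bounded and a well-conditioned eigenvector basis exists as $\alpha\to0$. For a singular leading block we prove a stagnation result, and we give well-conditioned examples that need of the order of $\log(1/\alpha)$ steps.

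**Key words.** saddle point problems, preconditioning, GMRES, eigenvalue clusters, Schur complement

**AMS subject classifications.** 65F10, 65F08, 15A18

## 1. Introduction

Consider the linear system

$$\begin{pmatrix}A&B^T\\-B&0\end{pmatrix}\begin{pmatrix}u\\v\end{pmatrix}=\begin{pmatrix}f\\-g\end{pmatrix},\qquad\text{or}\qquad \mathcal Ax=b, \tag{1.1}$$

where $A\in\mathbb R^{n\times n}$ is symmetric positive semidefinite, $B\in\mathbb R^{m\times n}$ has rank $m\ge1$, and $\ker A\cap\ker B=\{0\}$. Let $\mathcal H=\operatorname{diag}(A,0)$ and $\mathcal S=\mathcal A-\mathcal H$. The Hermitian and skew-Hermitian splitting (HSS) preconditioner [1, 4] is

$$\mathcal P=(2\alpha)^{-1}(\mathcal H+\alpha I)(\mathcal S+\alpha I),\qquad\alpha>0 .$$

Simoncini and Benzi [16] proved that, for positive definite $A$, the eigenvalues of $\mathcal P^{-1}\mathcal A$ gather at $0$ and at $2$ as $\alpha\to0$; see also [9]. This does not settle the behavior of GMRES, because one cluster collapses onto the point where every residual polynomial equals one. Convergence estimates for clustered spectra [6, 14] concern clusters away from the origin, and the position of a cluster is known to matter [8]. In the experiments of [16], the iteration count is almost constant over several orders of magnitude of $\alpha$ and then rises for the smallest values. The rise was tentatively attributed to the preconditioned matrix becoming singular.

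We ask the following question: *does the preconditioned iteration have a limit as $\alpha\to0$, and if so, which method is it?* The closest result known to us is due to Benzi, Gander, and Golub [3]. They showed by Fourier analysis that a small $\alpha$ gives mesh-independent convergence for Poisson's equation, where $A=I$.

Section 2 gives the answer for positive definite $A$. In the limit, $2j+1$ steps do at least as well as $j$ steps of a minimal residual method for $BA^{-1}B^T$ preconditioned by $BB^T$. For nondegenerate data and $j\le n-m$ they do no better, up to a factor independent of $j$. Beyond $j=n-m$, every four steps correspond to three Schur complement steps. Section 3 gives an explicit residual bound for $0<\alpha<\lambda_{\min}(A)$ that does not degrade as $\alpha\to0$. Section 4 shows that no such bound holds for singular $A$. In section 5 we compare these results with the data in [16].

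In what follows, $\lambda_1$ and $\lambda_n$ are the largest and smallest eigenvalues of $A$, $\sigma_m$ is the smallest singular value of $B$, and $d=n-m$. We write $A>0$ if $A$ is positive definite. Norms are Euclidean unless marked otherwise, and $\mathcal K_k(M,z)=\operatorname{span}\{z,\dots,M^{k-1}z\}$. GMRES means full, right-preconditioned GMRES in exact arithmetic, started from zero. Thus, with $\mathcal L:=\frac12\mathcal P^{-1}\mathcal A$, the iterate $x_k$ minimizes the norm of $r_k=b-\mathcal Ax_k$ over $\mathcal K_k(\mathcal L,\mathcal Lx)$, and

$$\|r_k\|=\min\{\|\mathcal A\,p(\mathcal L)x\|:\ \deg p\le k,\ p(0)=1\}. \tag{1.2}$$

The symbol $O(\cdot)$ refers to $\alpha\to0$ with $A$, $B$, $b$, and the step number fixed.

## 2. The limit of the preconditioned iteration

Throughout this section $A>0$. Let the columns of $W\in\mathbb R^{n\times d}$ be an orthonormal basis of $\ker B$. Put $B^+=B^T(BB^T)^{-1}$, $\Pi=WW^T=I-B^+B$, and $C=BA^{-1}B^T$. The matrices

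$$Z=(BB^T)^{-1}C,\qquad N=W^TA^{-1}W,\qquad R=(BAB^T)^{-1}$$

are diagonalizable with positive eigenvalues. We also set

$$X_1=\begin{pmatrix}-\Pi A^{-1}B^T\\ I\end{pmatrix},\qquad X_2=\begin{pmatrix}W\\0\end{pmatrix},\qquad X_3=\begin{pmatrix}AB^T\\0\end{pmatrix}.$$

Since $BAB^T$ is nonsingular, so are $[W,AB^T]$ and $[X_1,X_2,X_3]$. Blocks of order $d$ are omitted if $d=0$.

We first show that the cluster at $2$ consists of two clusters with different scales.

**LEMMA 2.1.** *Let $A>0$. There are matrices $X(\alpha)$, $Z_\alpha$, $N_\alpha$, $R_\alpha$, analytic near $\alpha=0$ and equal at $\alpha=0$ to $[X_1,X_2,X_3]$, $Z$, $N$, $R$, such that*

$$X(\alpha)^{-1}\mathcal LX(\alpha)=\operatorname{diag}\big(\alpha Z_\alpha,\ I-\alpha N_\alpha,\ I-\alpha^3R_\alpha\big). \tag{2.1}$$

*Proof.* Let $A_\alpha=A+\alpha I$, $G=(\alpha^2I+BB^T)^{-1}$, and $M=I-B^TGB$. Then

$$\alpha(\mathcal S+\alpha I)^{-1}=\begin{pmatrix}M&-\alpha B^TG\\ \alpha GB&\alpha^2G\end{pmatrix},\qquad(\mathcal H+\alpha I)^{-1}\mathcal A=\begin{pmatrix}I-\alpha A_\alpha^{-1}&A_\alpha^{-1}B^T\\-\alpha^{-1}B&0\end{pmatrix}.$$

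Their product is

$$\mathcal L=\begin{pmatrix}I-\alpha MA_\alpha^{-1}&MA_\alpha^{-1}B^T\\-\alpha^2GBA_\alpha^{-1}&\alpha GBA_\alpha^{-1}B^T\end{pmatrix}=\begin{pmatrix}I&\Pi A^{-1}B^T\\0&0\end{pmatrix}+\alpha\begin{pmatrix}-\Pi A^{-1}&*\\0&Z\end{pmatrix}+O(\alpha^2),$$

which is analytic at $\alpha=0$. In the basis formed by the columns of $X_1$ and $[I;0]$, the constant term is $\operatorname{diag}(0,I)$, and the coefficient of $\alpha$ has diagonal blocks $Z$ and $-\Pi A^{-1}$.

We use a standard fact [13, Chap. II]. If an analytic matrix is block diagonal at $\alpha=0$, with two blocks having disjoint spectra, then it is block diagonalized near $0$ by an analytic $Y(\alpha)$ with $Y(0)=I$. Indeed, one may take $Y=E(\alpha)E(0)+(I-E(\alpha))(I-E(0))$, where $E$ is the spectral projector for one block.

Here this similarity changes the coefficient of $\alpha$ by the commutator of $\operatorname{diag}(0,I)$ and $Y'(0)$, whose diagonal blocks vanish. We obtain $\operatorname{diag}(\alpha Z_\alpha,I-\alpha\widetilde N_\alpha)$ with $Z_0=Z$ and $\widetilde N_0=\Pi A^{-1}$. Since

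$$\Pi A^{-1}[W,AB^T]=[W,AB^T]\operatorname{diag}(N,0), \tag{2.2}$$

the same fact applies to $\widetilde N_\alpha$. This gives (2.1), except that the last block has the form $I-\alpha\widetilde R_\alpha$.

To find $\widetilde R_\alpha$ we use the matrix $\mathcal G=I+\alpha^{-2}\mathcal{HS}$ of [16]. It satisfies $2\mathcal P=\alpha\mathcal G+\mathcal A$ and $\mathcal G^{-1}\mathcal A=\mathcal A+\alpha^{-2}\operatorname{diag}(AB^TB,0)$. Hence $I-\mathcal L=\alpha(\alpha I+\mathcal G^{-1}\mathcal A)^{-1}$, that is,

$$\big(\operatorname{diag}(AB^TB,0)+\alpha^2\mathcal A+\alpha^3I\big)(I-\mathcal L)=\alpha^3I .$$

Multiply on the right by the third block column of $X(\alpha)$ and on the left by the third block row of $X(\alpha)^{-1}$. As $\operatorname{diag}(AB^TB,0)X_3=X_3BAB^T$, we get $K_\alpha\widetilde R_\alpha=\alpha^2I$, where $K_\alpha$ is analytic and $K_0=BAB^T$. Take $R_\alpha=K_\alpha^{-1}$. ∎

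Eliminating $u$ from (1.1) gives $Cv=BA^{-1}f-g$. A Krylov method for this system, preconditioned by $BB^T$, takes its $j$th iterate from $\mathcal K_j(Z,Zv)$. Its residual is then $CP(Z)v$ for a polynomial $P$ with $P(0)=1$. We measure this residual in the norm $s\mapsto\|AB^+s\|$ and define

$$\rho_j=\min\{\|AB^+CP(Z)v\|:\ \deg P\le j,\ P(0)=1\}. \tag{2.3}$$

The number of HSS steps that correspond to these $j$ steps will be

$$k_j=j+\ell_j,\qquad \ell_j=\begin{cases}j+1,&j\le d,\\ d+1+\lfloor (j-d)/3\rfloor,&j\ge d.\end{cases} \tag{2.4}$$

To describe the limiting search space, let $\tilde u=\Pi A^{-1}f+B^+g$ and

$$h_i=(\Pi A^{-1})^i\tilde u\quad(0\le i<d),\qquad h_i=AB^TR^{\,i-d+1}g\quad(i\ge d),$$

$$\mathcal V_j=\operatorname{span}\big\{X_1Zv,\dots,X_1Z^jv,\ [h_0;0],\dots,[h_{\ell_j-1};0]\big\}. \tag{2.5}$$

We call the data *nondegenerate at level $j$* if $\dim\mathcal V_j=k_j$.

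This is a generic condition. From (1.1) we have $\tilde u=u+\Pi A^{-1}B^Tv$ and $B\tilde u=g$, so that

$$x=X_1v+X_2w+X_3y,\qquad \tilde u=Ww+AB^Ty,\qquad y=Rg, \tag{2.6}$$

and $b\mapsto(v,w,y)$ is a linear bijection. By (2.2), if $Z$, $N$, and $R$ have simple eigenvalues, then almost every $b$ is nondegenerate at all levels $j\le m$. For a given level $j<d$, it is enough that $Z$ and $N$ each have at least $j$ distinct eigenvalues.

**THEOREM 2.2.** *Let $A>0$, $0\le j\le m$, and $\gamma=\lambda_1(\lambda_n^{-2}+\sigma_m^{-2})^{1/2}$.*

1. *For every right-hand side, $\|r_{k_j}\|\le\rho_j+O(\alpha)$.*

2. *If the data are nondegenerate at level $j$, then $x_{k_j}=\hat x+O(\alpha)$, where $\hat x$ minimizes $\|b-\mathcal A\hat x\|$ over $\mathcal V_j$. Moreover,*
$$\frac{\rho_j}{\gamma}\le\lim_{\alpha\to0}\|r_{k_j}\|\le\rho_j. \tag{2.7}$$

*Proof.* We construct polynomials each of which acts, in the limit, on only one end of the spectrum. Let $\chi_\alpha(t)=\det(I-tN_\alpha^{-1})$, and define polynomials $\omega_i$ of degree $i$ and exponents $\beta_i$ by

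$$\omega_i(\xi)=\Big(\frac{1-\xi}{\alpha}\Big)^i,\qquad\beta_i=i\qquad(i<d),$$

$$\omega_i(\xi)=\chi_\alpha\Big(\frac{1-\xi}{\alpha}\Big)\Big(\frac{1-\xi}{\alpha^3}\Big)^{i-d},\qquad\beta_i=d+3(i-d)\qquad(i\ge d).$$

Since $\chi_0$ has exact degree $d$, there are constants $\varkappa_i\ne0$ such that, coefficient by coefficient,

$$\alpha^{\beta_i}\omega_i(\xi)=\varkappa_i(1-\xi)^i+O(\alpha). \tag{2.8}$$

On the second and third blocks of (2.1), $\omega_i$ takes the values $N_\alpha^i$ and $(\alpha^2R_\alpha)^i$ if $i<d$. If $i\ge d$, the values are $0$, by the Cayley–Hamilton theorem, and $\chi_\alpha(\alpha^2R_\alpha)R_\alpha^{i-d}$. All these matrices are bounded as $\alpha\to0$, and (2.2) and (2.6) give

$$X_2\,\omega_i(I-\alpha N_\alpha)w+X_3\,\omega_i(I-\alpha^3R_\alpha)y=[h_i;0]+O(\alpha). \tag{2.9}$$

Write $\ell=\ell_j$ and $k=k_j$. Definition (2.4) says exactly that

$$\beta_{\ell-1}\le j<\beta_\ell. \tag{2.10}$$

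Consider the following $k+1$ polynomials, all of degree at most $k$:

$$\phi_s(\xi)=\Big(\frac\xi\alpha\Big)^s\frac{\omega_\ell(\xi)}{\omega_\ell(0)}\quad(0\le s\le j),\qquad\psi_i(\xi)=\xi^{j+1}\omega_i(\xi)\quad(0\le i<\ell).$$

By (2.8), $\phi_s$ equals $Z^s+O(\alpha)$ on the first block of (2.1), and it is $O(\alpha^{\beta_\ell-s})$ on the other two. Likewise, $\psi_i$ is $O(\alpha^{j+1-\beta_i})$ on the first block, and it differs from $\omega_i$ by $O(\alpha)$ on the other two. By (2.10), both exponents are at least one. Since $X(\alpha)^{-1}x=[v;w;y]+O(\alpha)$, we conclude with (2.9) that

$$\phi_s(\mathcal L)x=X_1Z^sv+O(\alpha),\qquad\psi_i(\mathcal L)x=[h_i;0]+O(\alpha). \tag{2.11}$$

For part 1, note that

$$\mathcal AX_1=[A(I-\Pi)A^{-1}B^T;0]=[AB^+C;0].$$

Let $P(t)=\sum_sP_st^s$ attain the minimum in (2.3), and put $p=\sum_sP_s\phi_s$. Then $p(0)=1$, and (2.11) gives $\|\mathcal Ap(\mathcal L)x\|=\rho_j+O(\alpha)$. Now apply (1.2).

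For part 2, the $k$ polynomials $\phi_1,\dots,\phi_j,\psi_0,\dots,\psi_{\ell-1}$ vanish at zero. The corresponding vectors in (2.11) therefore belong to $\mathcal K_k(\mathcal L,\mathcal Lx)$. They lie within $O(\alpha)$ of the $k$ independent vectors in (2.5), so they form a basis of this Krylov space for small $\alpha$. The solution of a least squares problem of full column rank depends smoothly on its matrix. Hence $x_k=\hat x+O(\alpha)$.

The upper bound in (2.7) follows from part 1. For the lower bound, write $x-\hat x=[e_1;e_2]$ and $b-\mathcal A\hat x=[s_1;s_2]$. By (2.5), $e_2=P(Z)v$ for some $P$ with $\deg P\le j$ and $P(0)=1$. Also $BA^{-1}s_1+s_2=Ce_2$. Therefore

$$\rho_j\le\|AB^+(BA^{-1}s_1+s_2)\|\le\lambda_1\Big(\frac{\|s_1\|}{\lambda_n}+\frac{\|s_2\|}{\sigma_m}\Big)\le\gamma\,\|b-\mathcal A\hat x\|.\qquad∎$$

The ratios in (2.4) have a simple interpretation. A root placed in the cluster at zero multiplies the residual polynomial by about $\alpha^{-1}$ at the other end of the spectrum. A root placed at the other end gains a factor $\alpha$ there, so the two ends receive roots in turn. Once the $d$ eigenvalues associated with $N$ have been removed, each further root gains $\alpha^3$ and compensates for three roots near zero.

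The exponents $\beta_i$ are analogous to those in Bhargava's greedy orderings [5], and the limit is similar in spirit to the flat limit of kernel matrices [2]. Progress at every second step is also known for certain augmented systems, where it comes from an exact symmetry of the spectrum [10]. No such symmetry is present here.

*Remark* 2.1. If $k_{j+1}=k_j+2$, then $\beta_\ell=j+1$, and the intermediate step is handled by adjoining the polynomial $\xi^{j+1}\omega_\ell$. For data that are nondegenerate at level $j+1$, the same proof shows that the limiting search space at that step is spanned by $\mathcal V_j$ and $\varkappa_\ell X_1Z^{j+1}v+[h_\ell;0]$. For generic data the limit is thus known at every step up to $k_m$, where its residual vanishes.

*Remark* 2.2. The lower bound in (2.7) applies to the true residual of any method that takes its iterates from the same Krylov spaces, including left-preconditioned GMRES. On the other hand, (2.1) gives $\mathcal L(I-\mathcal L)=O(\alpha)$. The *preconditioned* residual of left-preconditioned GMRES is therefore $O(\alpha)$ after one step, and it is unsafe as a stopping criterion for small $\alpha$.

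*Remark* 2.3. The matrix $Z$ is known to govern the relaxed HSS preconditioner [7, 15],

$$\mathcal P_{\rm rel}=\begin{pmatrix}A&\alpha^{-1}AB^T\\-B&0\end{pmatrix},\qquad\mathcal P_{\rm rel}^{-1}\mathcal A=\begin{pmatrix}I&\Pi A^{-1}B^T\\0&\alpha Z\end{pmatrix}.$$

For this matrix, the polynomial $(1-\xi)P(\xi/\alpha)$ gives the residual norm $\rho_j+O(\alpha)$ in $j+1$ steps. By Theorem 2.2, for nondegenerate data and $j\le d$, the original preconditioner performs the same Schur complement iteration in the limit, but takes $2j+1$ steps.

## 3. Uniform bounds and conditioning of the eigenvectors

The $O(\alpha)$ terms of section 2 depend on the problem and on the step number. We now give an estimate with explicit constants. Let

$$\mathcal C_H=(\alpha I-\mathcal H)(\alpha I+\mathcal H)^{-1},\qquad\mathcal C_S=(\alpha I-\mathcal S)(\alpha I+\mathcal S)^{-1},\qquad\mathcal T=\mathcal C_H\mathcal C_S .$$

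The matrix $\mathcal C_H$ is a contraction and $\mathcal C_S$ is orthogonal. The identity $2\alpha\mathcal A=(\alpha I+\mathcal H)(\alpha I+\mathcal S)-(\alpha I-\mathcal H)(\alpha I-\mathcal S)$ yields

$$\mathcal P^{-1}\mathcal A=(\mathcal S+\alpha I)^{-1}(I-\mathcal T)(\mathcal S+\alpha I), \tag{3.1}$$

$$\|r_k\|=\min\{\|(\mathcal H+\alpha I)\,p(\mathcal T)(\mathcal H+\alpha I)^{-1}b\|:\ \deg p\le k,\ p(1)=1\}. \tag{3.2}$$

Both formulas hold also when $A$ is singular.

**THEOREM 3.1.** *Let $A>0$ and $0<\alpha<\lambda_n$. Put $\hat\lambda=\lambda_1(1+\alpha^2/\sigma_m^2)$ and*

$$\kappa_\alpha=\frac{\lambda_n(\hat\lambda+\alpha)^2}{\hat\lambda(\lambda_n+\alpha)^2},\qquad q_\alpha=\frac{\sqrt{\kappa_\alpha}-1}{\sqrt{\kappa_\alpha}+1},\qquad\gamma_\alpha=\gamma\Big(1+\frac\alpha{\lambda_1}\Big)\sqrt{\frac{\lambda_n+\alpha}{\lambda_n-\alpha}} .$$

*Then, for every $b$ and all integers $i,j\ge0$,*

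$$\|r_{2j+i+1}\|\le\gamma_\alpha\max\Big\{2q_\alpha^j,\ \Big(\frac{\alpha}{\alpha+\lambda_n}\Big)^i\Big\}\|b\|. \tag{3.3}$$

*Proof.* Let $J=\operatorname{diag}(I_n,-I_m)$, $D=-\mathcal C_HJ$, and $F=-J\mathcal C_S$, so that $\mathcal T=DF$. (A factorization of the same kind is used for ADMM in [17].) Since $J\mathcal SJ=-\mathcal S=\mathcal S^T$, the orthogonal matrix $F$ is symmetric. Furthermore,

$$D=\operatorname{diag}\big((A-\alpha I)(A+\alpha I)^{-1},I\big),\qquad\delta I\le D\le I,\qquad\delta:=\frac{\lambda_n-\alpha}{\lambda_n+\alpha}.$$

Thus $D^{-1/2}\mathcal TD^{1/2}=D^{1/2}FD^{1/2}$ is symmetric, its eigenvalues $\mu$ satisfy $\delta\le|\mu|\le1$, and

$$\|p(\mathcal T)\|\le\delta^{-1/2}\max_\mu|p(\mu)| \tag{3.4}$$

for every polynomial $p$.

By [16, Theorem 2.2], every real eigenvalue $\eta=1-\mu$ of $\mathcal P^{-1}\mathcal A$ satisfies $\eta\ge\min\{2\lambda_n/(\alpha+\lambda_n),\,2\alpha/(\alpha+\hat\lambda)\}$. Here the second term is the smaller, so $\mu\le(\hat\lambda-\alpha)/(\hat\lambda+\alpha)$. Set

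$$t_-=\frac{4\alpha\hat\lambda}{(\hat\lambda+\alpha)^2},\qquad t_+=\frac{4\alpha\lambda_n}{(\lambda_n+\alpha)^2}=\kappa_\alpha t_-.$$

For positive $\mu$ we have $1-\mu^2\in[t_-,t_+]$. For negative $\mu$ we have $1-\mu^2\in[0,t_+]$ and $0\le(1+\mu)/2\le\alpha/(\alpha+\lambda_n)$.

Let $P$ be the Chebyshev polynomial of degree $j$ for $[t_-,t_+]$, normalized by $P(0)=1$. Then $|P|\le2q_\alpha^j$ on $[t_-,t_+]$ and $|P|\le1$ on $[0,t_+]$. Hence $p_0(\mu)=P(1-\mu^2)((1+\mu)/2)^i$ is bounded on the spectrum of $\mathcal T$ by the maximum in (3.3). Using $p_0(\mu)(1+\mu)/2$ in (3.2), together with (3.4), we see that it remains to prove

$$\big\|\tfrac12(I+\mathcal T)(\mathcal H+\alpha I)^{-1}b\big\|\le\frac{\|f\|}{\lambda_n}+\frac{\|g\|}{\sigma_m}.$$

The part $[f;0]$ of $b$ contributes at most $\|f\|/\lambda_n$, since $\|\mathcal T\|\le1$. For $z=[0;-g]$ we have $(\mathcal H+\alpha I)^{-1}z=z/\alpha$ and $\mathcal C_Hz=z$. Therefore

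$$\frac1{2\alpha}(I+\mathcal T)z=\frac1{2\alpha}\mathcal C_H(I+\mathcal C_S)z=\mathcal C_H(\mathcal S+\alpha I)^{-1}z .$$

Finally, $\|(\mathcal S+\alpha I)^{-1}z\|^2=g^T(\alpha^2I+BB^T)^{-1}g\le\|g\|^2/\sigma_m^2$. ∎

For $\alpha\le\lambda_n/2$ we have $\gamma_\alpha\le3\gamma$, $\kappa_\alpha\le\hat\lambda/\lambda_n$, and $\alpha/(\alpha+\lambda_n)\le1/3$. On this whole range, the number of steps needed for a given relative tolerance is bounded in terms of $\lambda_n$, $\lambda_1$, $\sigma_m$, and the tolerance alone.

As $\alpha\to0$, $\kappa_\alpha$ tends to $\kappa_0=\lambda_1/\lambda_n$. The resulting rate, $q_0$ per *two* steps, cannot be improved.

**COROLLARY 3.2.** *Given $0<\lambda_n<\lambda_1$, $\sigma_m>0$, and $j\ge1$, there is a problem (1.1) with these spectral data for which $\lim_{\alpha\to0}\|r_{2j+1}\|\ge q_0^j\|b\|$.*

*Proof.* Take $m=d=j+1$, $A=\operatorname{diag}(A_1,A_1)$, $B=\sigma_m[I,0]$, $f=[f_1;\varepsilon f_1]$ with $\varepsilon>0$, and $g=0$. Following the classical construction (see [11]), let $A_1^{-1}=\operatorname{diag}(z_0,\dots,z_j)$, where the $z_i$ are the extreme points of the Chebyshev polynomial of degree $j$ for $[1/\lambda_1,1/\lambda_n]$. Let $L_i$ be the Lagrange basis for these nodes, and let $f_1$ have the nonzero entries $|L_i(0)|^{1/2}$.

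Here $Z=N=A_1^{-1}$, $v=f_1/\sigma_m$, and the data are nondegenerate at level $j$. The residuals of vectors in $\mathcal V_j$ have first block $P(Z)f_1$, with $\deg P\le j$ and $P(0)=1$. By the Cauchy–Schwarz inequality,

$$1=\sum_iL_i(0)P(z_i)\le\|f_1\|\,\|P(Z)f_1\|.$$

Interpolation of the Chebyshev polynomial gives $\|f_1\|^2=\sum_i|L_i(0)|=(q_0^{-j}+q_0^j)/2<q_0^{-j}$. By Theorem 2.2, $\lim\|r_{2j+1}\|\ge1/\|f_1\|>q_0^j\|f_1\|$. Now take $\varepsilon$ small. ∎

Lemma 2.1 and the factorization $\mathcal T=DF$ also control the eigenvectors.

**PROPOSITION 3.3.** *Let $A>0$. For small $\alpha$, the matrix $\mathcal P^{-1}\mathcal A$ has an eigenvector matrix $V$ with columns of unit length such that $\kappa_2(V):=\|V\|\,\|V^{-1}\|=O(1)$.*

*Proof.* By (3.1), $\mathcal P^{-1}\mathcal A$ is self-adjoint in the inner product defined by $\mathcal W=(\mathcal S+\alpha I)^TD^{-1}(\mathcal S+\alpha I)$. The form $z^T\mathcal Wz$ lies between $\alpha^2\|z\|^2+\|\mathcal Sz\|^2$ and $\delta^{-1}$ times this quantity.

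The matrices $\mathcal SX_1=[B^T;0]$ and $\mathcal SX_3=[0;-BAB^T]$ have full column rank, while $\mathcal SX_2=0$. Hence, uniformly for small $\alpha$, the $\mathcal W$-norm is equivalent to $\|\cdot\|$ on the first and third invariant subspaces in (2.1), and to $\alpha\|\cdot\|$ on the second. In each subspace choose a $\mathcal W$-orthogonal basis of eigenvectors of unit Euclidean length. Each of these three bases has singular values bounded above and away from zero. Since $X(0)$ is nonsingular, the same holds for their union. ∎

## 4. Stagnation for a singular leading block

We now let $A$ be singular. By the theory of two subspaces [12], $\mathbb R^n$ is an orthogonal sum of lines and planes that are invariant under the orthogonal projectors onto $\ker A$ and $\ker B$. The $i$th plane has an orthonormal basis $a_i\in\ker A$, $a_i'\perp\ker A$. It meets $\ker B$ in the span of $\cos\varphi_i\,a_i+\sin\varphi_i\,a_i'$, where $\varphi_i\in(0,\pi/2)$ is a principal angle.

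Let $\nu$ be the number of distinct values among those $\varphi_i$ for which $a_i^Tf\neq0$. For subspaces in general position and generic $f$, $\nu=\min\{\dim\ker A,\,d\}$. Let $Q$ be the orthogonal projector onto $\ker\mathcal H=\ker A\times\mathbb R^m$.

**THEOREM 4.1.** *For $1\le k\le\nu$ we have $Qr_k=Qb+O(\alpha)$. In particular, in the limit the first $\nu$ steps leave the constraint residual unchanged. If $f\in\ker A$, then $\|r_k\|\to\|b\|$ for these $k$.*

*Proof.* Write the optimal polynomial in (3.2) as $1+\sum_{s=1}^kc_s(\mu^s-1)$, and put $Q_\alpha=\alpha(\mathcal H+\alpha I)^{-1}=Q+O(\alpha)$. Then

$$Q_\alpha(r_k-b)=\sum_{s=1}^kc_s(\mathcal T^s-I)Q_\alpha b. \tag{4.1}$$

Since $b-r_k$ is an orthogonal projection of $b$, we have $\|r_k-b\|\le\|b\|$. Applying $I-Q$ to the left side of (4.1) therefore gives $O(\alpha)$.

Next, $\mathcal T=\mathcal T_0+O(\alpha)$, where $\mathcal T_0$ is the product of the reflections in $\ker\mathcal H$ and $\ker\mathcal S$. This product is $-I$ on $\{0\}\times\mathbb R^m$, $\pm1$ on each line, and a rotation through $-2\varphi_i$ on the $i$th plane. Applying $I-Q$ to the right side of (4.1) gives a linear function of $c=(c_s)$, which converges as $\alpha\to0$ to

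$$\Phi c=-\sum_i(a_i^Tf)\Big(\sum_{s=1}^kc_s\sin2s\varphi_i\Big)[a_i';0]. \tag{4.2}$$

Now $\sum_sc_s\sin s\theta=\sin\theta\;U(\cos\theta)$ for a polynomial $U$ of degree less than $k\le\nu$. If $\Phi c=0$, then $U$ has $\nu$ distinct zeros, so $c=0$. Thus $\Phi$ is injective, and it follows that $c=O(\alpha)$. Applying $Q$ to (4.1) and using $QQ_\alpha=Q$ proves the first assertion. If $f\in\ker A$, then $Qb=b$, and $\|Qr_k\|\le\|r_k\|\le\|b\|$ gives the last. ∎

The delay can be quantified, and it occurs for well-conditioned problems. Let $T_s$ denote the Chebyshev polynomials of the first kind.

**PROPOSITION 4.2.** *Choose $\varphi_1,\dots,\varphi_m\in(\pi/4,\pi/3)$ so that the numbers $4\cos2\varphi_i+1$ are the zeros of $T_m$. Let $n=2m$ and*

$$A=\operatorname{diag}(0,I_m),\quad B=[\operatorname{diag}(\sin\varphi_i),-\operatorname{diag}(\cos\varphi_i)],\quad f=m^{-1/2}[\mathbf 1;0],\quad g=0,$$

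*where $\mathbf 1\in\mathbb R^m$ is the vector of ones. Then $\|b\|=1$, $\kappa_2(\mathcal A)\le16$, and for $\alpha\le1/100$,*

$$\|r_k\|\ge0.9\quad\text{if }k\le\min\big\{m,\tfrac12\log_{10}(1/\alpha)\big\},\qquad\|r_k\|\le\frac2\alpha\Big(\frac34\Big)^k\quad\text{for all }k.$$

*Proof.* Up to a permutation, $\mathcal A$ is a direct sum of $3\times3$ blocks with norm at most $2$ and determinant $\sin^2\varphi_i\ge1/2$. This gives $\kappa_2(\mathcal A)\le16$.

The nonzero eigenvalues of $\mathcal H$ and $\mathcal S$ have modulus one, so $\|\mathcal T-\mathcal T_0\|\le4\alpha$. Also $\|(I+\mathcal T_0)/2\|=\max_i\cos\varphi_i\le2^{-1/2}$. Hence $\|(I+\mathcal T)/2\|\le3/4$, and the choice $p(\mu)=((1+\mu)/2)^k$ in (3.2) proves the upper bound.

For the lower bound, let $1\le k\le m$ and $\alpha\le100^{-k}$. Here $Q_\alpha b=b$, $\|(I-Q)Q_\alpha\|\le\alpha$, and $\|\mathcal T^s-\mathcal T_0^s\|\le4\alpha s$. From (4.1),

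$$\|\Phi c\|\le\alpha+4\alpha k\|c\|_1. \tag{4.3}$$

Expand $U(t)=\sum_{s<k}\tau_sT_s(4t+1)$. Discrete orthogonality at the zeros of $T_m$ and the inequality $\sin^22\varphi_i\ge3/4$ give $\|\Phi c\|^2\ge\frac38\|\tau\|^2$. On $[-1,1]$ we have $|T_s(4t+1)|\le10^s$. Parseval's identity and the Cauchy–Schwarz inequality then yield

$$\|c\|^2\le2\max_{[-1,1]}U^2\le\tfrac2{99}\,100^k\|\tau\|^2 .$$

It follows that $\|\Phi c\|\ge4\cdot10^{-k}k^{-1/2}\|c\|_1$. Inserting this in (4.3), we obtain

$$\|c\|_1\le\tfrac14k^{1/2}10^{-k}+k^{3/2}10^{-k}\|c\|_1\le\tfrac1{40}+\tfrac1{10}\|c\|_1 .$$

Thus $\|c\|_1\le1/36$, and (4.1) gives $\|Qr_k-b\|\le2\|c\|_1<0.1$. ∎

For these problems, as long as $m\ge\frac12\log_{10}(1/\alpha)\ge1$, the number of steps needed to halve the residual lies between two absolute multiples of $\log(1/\alpha)$. In particular, Theorem 3.1 has no analogue with $\lambda_n$ replaced by the smallest positive eigenvalue of $A$.

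## 5. Comparison with published experiments

We have made no new runs. Instead we compare our results with Table 4.5 of [16], which concerns a Stokes problem with $d=324$ and a groundwater flow problem with $d=63$. Both have $A>0$, and the relative tolerance is $10^{-6}$. We assume right preconditioning, which [16] does not specify.

TABLE 5.1. *GMRES iteration counts reported in* [16].

| $\alpha$ | $10^{-12}$ | $10^{-9}$ | $10^{-6}$ | $10^{-5}$ | $10^{-4}$ | $10^{-3}$ |
|---|---|---|---|---|---|---|
| Stokes | $>200$ | 45 | 41 | 40 | 40 | 40 |
| Groundwater flow | 25 | 17 | 17 | 17 | 17 | 13 |

The plateaus near 40 and 17 are consistent with the existence of a limiting method. Both lie in the range $k\le2d+1$, where that method runs at half speed. For the groundwater problem, $\kappa_\alpha$ falls from about $5.9$ at $\alpha=0$ to about $2.8$ at $\alpha=10^{-3}$, in line with the drop from 17 to 13 steps.

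The Stokes problem has $\lambda_n=0.0763666$, $\lambda_1=3.949253$, and $\sigma_m=0.005319517$. For every $\alpha\le10^{-6}$ these values give $\gamma_\alpha<745$, $q_\alpha<0.756$, and $\alpha/(\alpha+\lambda_n)<1.4\cdot10^{-5}$. With $j=76$ and $i=2$, Theorem 3.1 guarantees convergence within 155 steps for every right-hand side. The entry "$>200$" therefore cannot occur in exact arithmetic.

The same table in [16] reports values of $\kappa_2(V)$ above $10^{17}$ for some very small $\alpha$. By Proposition 3.3, these do not indicate unbounded growth for the exact matrices. Lemma 2.1 suggests a cause. For the groundwater problem at $\alpha=10^{-6}$, its leading term places 207 eigenvalues within about $3\cdot10^{-14}$ of $2$, too close together to be resolved in double precision. We have not carried out a rounding error analysis.

## 6. Conclusions

For a positive definite leading block, HSS-preconditioned GMRES remains well behaved in exact arithmetic as $\alpha\to0$, although the preconditioned matrix becomes singular. For nondegenerate data it converges to a slowed-down Schur complement iteration with preconditioner $BB^T$. The speed of this limit depends on the relative positions of the eigenvalues inside the cluster at zero, which shrinking the cluster does not improve. For a singular leading block, a small parameter can cause a real delay, which is logarithmic in $1/\alpha$ in our examples.

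Two questions are left open. For degenerate data we have only an upper bound on the limiting residual. It would also be useful to know how small $\alpha$ can be taken in floating point arithmetic.
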